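\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf Convergence of the cluster size probabilities for~the~Lindley process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nontrivial Lindley process with negative drift and step distribution $F$ is studied. Let $\beta_i(x)$ be the probability that a cycle which exceeds the level $x$ does so exactly $i$ times, and let $I$ be the set of those $i$ for which $\beta_i(x)$ converges as $x\to\infty$. We prove that for aperiodic $F$ the set $I$ is either finite or equal to $\mathbb{N}_+$, and that every finite set occurs. For continuous $F$ the convergence of $\beta_1(x)$ implies that of all $\beta_i(x)$. For heavy-tailed $F$ the convergence of any one of them suffices. Each limit, whenever it exists, is given by an explicit formula.
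\end{abstract}

\section{Introduction}

Let $\{Z_n:n\in\mathbb{N}_+\}$ be i.i.d. random variables with distribution $F$; the same letter denotes the distribution function. We assume throughout that $-\infty\leqslant \E Z_1<0$ and $\P(Z_1>0)>0$. The \emph{Lindley process} is given by $X_0:=0$ and $X_n:=\max\{X_{n-1}+Z_n,0\}$, and $M_n^{(q)}$ stands for the $q$-th largest of $X_1,\ldots,X_n$. Put $W_0:=0$ and
$$W_n:=Z_1+\ldots+Z_n,\qquad D_n:=-\min_{0\leqslant k\leqslant n}W_k,\qquad \tau:=\inf\{n>0:W_n\leqslant 0\}.$$
The process $\{X_n\}$ regenerates at zero. Its first cycle is $W_0,\ldots,W_{\tau-1}$, and $\mu:=\E\tau$ is finite. We write $\zeta$ for the maximum of this cycle and $N(x)$ for the number of its terms greater than $x$, and we define
$$H(x):=\P(\zeta>x),\qquad G(x):=(1-H(x))^{1/\mu},\qquad \beta_i(x):=\P(N(x)=i\,|\,\zeta>x).$$

The \emph{cluster size probabilities} $\beta_i(x)$ govern the upper order statistics. Soja-Kukie\l a \cite[Theorem 2]{SK}, extending a theorem of Rootz\'en \cite{RO} on maxima, proved this for regenerative processes with finite mean cycle length. For the Lindley process her result reads as follows.

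\begin{thm}\label{TH_SK}
For every $q\geqslant 2$,
\begin{equation}\label{ORD}
\sup_{x\geqslant 0}\left|\P\left(M_n^{(q)}\leqslant x\right)-G(x)^n\sum_{k=0}^{q-1}\frac{(-\log G(x)^n)^k}{k!}\gamma_{q,k}(x)\right|\to 0,\quad\text{as}\quad n\to\infty,
\end{equation}
where $\gamma_{q,0}(x):=1$ and $\gamma_{q,k}(x):=\sum_{i_1+\ldots+i_k<q}\beta_{i_1}(x)\cdots\beta_{i_k}(x)$, with $i_1,\ldots,i_k\in\mathbb{N}_+$.
\end{thm}

If the $\beta_i(x)$ converge, they may be replaced in (\ref{ORD}) by their limits \cite[Corollary 3]{SK}. This leads to the set
$$I:=\{i\in\mathbb{N}_+:\beta_i(x)\text{ converges as }x\to\infty\}.$$
For general regenerative processes one can prescribe $I$ at will \cite[Remark 4]{SK}, and every distribution on $\mathbb{N}_+$ is a possible limit (Borovkov and Novak \cite{BN}). These constructions tune the length of a cycle to its height. The Lindley process cannot be tuned in this way, since away from zero it moves in the same manner at every level. We ask which sets $I$ remain possible for it.

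The earlier results known to us assume that $F$ is regular in some sense and deduce convergence. Under Cram\'er's condition the extremes of $\{X_n\}$ were described by Iglehart \cite{IG} and Rootz\'en \cite{RO}. For the related stochastic difference equations, de Haan et al. \cite{HRRV} expressed the limiting cluster size distribution through order statistics of a random walk. Subexponential and long-tailed steps are treated in Asmussen \cite{ASS}, Foss and Zachary \cite{FZ} and \cite[Section 3.3]{SK}.

We assume no regularity of the tail of $F$. Let $\Gamma$ be the closed subgroup of $\mathbb{R}$ generated by $\supp F$, so that $\Gamma=\mathbb{R}$ or $\Gamma=d\mathbb{Z}$. We call $F$ \emph{aperiodic} if the differences of points of $\supp F$ generate the same closed group; every continuous $F$ is aperiodic. Put
$$\varphi(s):=\E e^{sZ_1},\qquad \kappa:=\sup\{s\geqslant 0:\varphi(s)\leqslant 1\}\in[0,\infty).$$
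Then $\varphi(\kappa)\leqslant 1$, and $\kappa=0$ means that $F$ is \emph{heavy-tailed}. We show that the possible sets $I$ other than $\mathbb{N}_+$ are exactly the finite sets when $F$ is aperiodic, the finite sets not containing $1$ when $F$ is continuous, and the empty set when $F$ is heavy-tailed. In particular, for continuous $F$, if (\ref{ORD}) holds with constant coefficients for $q=2$, then it does so for every $q$.

In Section \ref{SECOND} we first use the Pollaczek--Wendel identity \cite{WE} to express $\beta_i(x)$ through $H$ (Theorem \ref{DESCENT}). This turns the question into a Mercerian problem of the type considered by Drasin and Shea and by Jordan; see \cite[Chapter 5]{BGT} and, for systems of kernels, \cite{BI}. For $i\geqslant 2$ our kernels change sign, and the Mercerian conclusion can fail for any finite family of them. Theorem \ref{MAIN} shows that for aperiodic $F$ it holds for every infinite family. The proof combines the extreme point method of Choquet and Deny \cite{CD} with a strong ratio limit theorem. For the latter we adapt arguments going back to Chung and Erd\H{o}s, Neveu \cite{NE} and Stone \cite{ST}, and we pass ratio limits through an exponential generating function in the spirit of Bell and Burris \cite{BB}. Section \ref{THIRD} contains examples, which show that all the sets listed above occur.

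\section{Results}\label{SECOND}

We write $y^-:=\max\{-y,0\}$, $\chi:=-W_\tau$ and $\Psi(x):=\P(\sup_{n\geqslant 0}W_n>x)$. Note that $\Psi(x)\to0$ as $x\to\infty$. For a function $h$ and for $\Re s\geqslant 0$ we put
$$T_nh(x):=\E h(x+D_n),\qquad b_i(s):=\E\left(e^{-sD_{i-1}}-e^{-sD_i}\right).$$

Let $\{D_n'\}$ be a copy of $\{D_n\}$ independent of $\{W_n\}$, and let $\sigma(x):=\min\{n\geqslant 0:\zeta-D_n'\leqslant x\}$. This is the time that a new walk needs to descend from the cycle maximum to the level $x$. Our first result says that it has nearly the same law as the whole time spent by the cycle above $x$.

\begin{thm}\label{DESCENT}
For all $x\geqslant 0$ and $B\subset\mathbb{N}_+$,
$$\left|\sum_{i\in B}\beta_i(x)-\P(\sigma(x)\in B\,|\,\zeta>x)\right|\leqslant 3\Psi(x).$$
In particular,
\begin{equation}\label{BETA}
\beta_i(x)=\frac{T_{i-1}H(x)-T_iH(x)}{H(x)}+o(1),\quad\text{as}\quad x\to\infty.
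\end{equation}
\end{thm}

\begin{proof}
The Pollaczek--Wendel identity (\cite{WE}; see also \cite[Lemma 3.1]{PT}) states that, for $1\leqslant q\leqslant n+1$, the $q$-th largest of $W_0,\ldots,W_n$ has the same distribution as $\max_{0\leqslant k\leqslant n-q+1}W_k-D'_{q-1}$. Write $N:=N(x)$ and $N':=\#\{k\geqslant\tau:W_k>x\}$. Letting $n\to\infty$, we get $\P(N+N'\geqslant q)=T_{q-1}\Psi(x)$. The strong Markov property at $\tau$ then gives $\P(N'\geqslant q)=\E T_{q-1}\Psi(x+\chi)$. Hence, with $H_0(x):=\Psi(x)-\E\Psi(x+\chi)$,
$$\P(N+N'\geqslant q)-\P(N'\geqslant q)=T_{q-1}H_0(x).$$
For $q=1$ this says that
\begin{equation}\label{H0}
H_0(x)=H(x)-r(x),\quad\text{where}\quad r(x):=\P(N\geqslant 1,N'\geqslant 1)\leqslant H(x)\Psi(x).
\end{equation}
Consequently,
$$\P(N+N'\in B)-\P(N'\in B)=\sum_{i\in B}(T_{i-1}-T_i)H(x)-\sum_{i\in B}(T_{i-1}-T_i)r(x).$$
The left-hand side differs from $\P(N\in B)$ by at most $2r(x)$. The first sum on the right equals $\P(\sigma(x)\in B)$, because $\P(\sigma(x)>n)=T_nH(x)$. The second lies in $[0,r(x)]$, because $r$ is nonincreasing. It remains to divide by $H(x)$.
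\end{proof}

The main result is the following.

\begin{thm}\label{MAIN}
If $i\in I$, then $\beta_i(x)\to b_i(\kappa)$. We have $I=\mathbb{N}_+$ if and only if
\begin{equation}\label{REG}
\frac{H(x+y)}{H(x)}\to e^{-\kappa y},\quad\text{as}\quad x\to\infty,\quad\text{for all}\quad y\in\Gamma.
\end{equation}
Moreover, each of the following conditions implies that $I=\mathbb{N}_+$:
\begin{enumerate}
\item[a)] $I$ is infinite and $F$ is aperiodic;
\item[b)] $\mathbb{N}_+\setminus I$ is finite;
\item[c)] $1\in I$ and the closed group generated by $\supp F\cap(-\infty,0)$ is $\Gamma$;
\item[d)] $I\neq\emptyset$ and $\kappa=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{BETA}) and bounded convergence, (\ref{REG}) implies $I=\mathbb{N}_+$. So we have to identify the limits and to deduce (\ref{REG}) from each of a)--d).

We begin with two facts about $H$. Fix $a>0$ with $p_0:=\P(Z_1\geqslant a)>0$. The strong Markov property at the first exceedance of $x$ gives $H(x+a)\geqslant p_0H(x)$, whence
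\begin{equation}\label{HARNACK}
H(x+u)\geqslant p_0^{1+u/a}H(x),\quad\text{for}\quad x,u\geqslant 0.
\end{equation}
Next,
\begin{equation}\label{ABS}
H(x)\leqslant e^{-\kappa x}\quad\text{and}\quad\int_0^\infty e^{sx}H(x)\,dx=\infty\quad\text{for all}\quad s>\kappa.
\end{equation}
The first part holds because $e^{\kappa W_n}$ is a supermartingale. For the second, let $U$ be the renewal measure of $\chi$, including the term of order zero. Iterating the inequality $\Psi(x)\leqslant H(x)+\E\Psi(x+\chi)$ from (\ref{H0}), we obtain $\Psi(x)\leqslant\int H(x+u)\,U(du)$. Thus
$$\int_0^\infty e^{sx}\Psi(x)\,dx\leqslant\frac{1}{1-\E e^{-s\chi}}\int_0^\infty e^{sx}H(x)\,dx.$$
For $s>\kappa$ the left-hand side is infinite, since $\E\exp(s\sup_kW_k)\geqslant\varphi(s)^n$ for every $n$.

\medskip
\emph{Step 1: the case $\kappa=0$.} Let $\beta_j(x)\to c$. For every $u>0$,
$$T_{j-1}H(x)-T_jH(x)\leqslant H(x)-H(x+u)+\P(D_j>u)H(x).$$
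If $c>0$, choose $u$ with $\P(D_j>u)<c/4$. Then (\ref{BETA}) gives $H(x+u)\leqslant(1-c/2)H(x)$ for large $x$, so $H$ decays exponentially, contrary to (\ref{ABS}). Hence $c=0=b_j(0)$. Since $\P(D_j>D_{j-1})>0$, there are $0\leqslant u<v$ with $\P(D_{j-1}\leqslant u,D_j\geqslant v)>0$. By (\ref{BETA}) and (\ref{HARNACK}),
$$H(x+u)-H(x+v)=o(H(x))=o(H(x+u)).$$
As $H$ is monotone, (\ref{REG}) follows. In the rest of the proof we assume $\kappa>0$ and $I\neq\emptyset$.

\medskip
\emph{Step 2: the limit and the decay of $H$.} Let $\beta_j(x)\to c$. We show that $c=b_j(\kappa)$ and that for every $\varepsilon>0$ there are $C_\varepsilon\geqslant 1$ and $x_\varepsilon$ such that
\begin{equation}\label{POTTER}
C_\varepsilon^{-1}e^{-(\kappa+\varepsilon)u}\leqslant\frac{H(x+u)}{H(x)}\leqslant C_\varepsilon e^{-(\kappa-\varepsilon)u},\quad\text{for}\quad x\geqslant x_\varepsilon,\; u\geqslant 0.
\end{equation}

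Take any $s>0$ with $b_j(s)\neq c$ and put $f(x):=e^{sx}H(x)$. For $0\leqslant x_1<x_2$ and $u\geqslant0$,
$$\int_{x_1}^{x_2}e^{sx}H(x+u)\,dx-e^{-su}\int_{x_1}^{x_2}f=e^{-su}\int_{x_2}^{x_2+u}f-e^{-su}\int_{x_1}^{x_1+u}f,$$
and $e^{-su}\int_x^{x+u}f\leqslant f(x)/s$, because $H$ is nonincreasing. Substituting $D_{j-1}$ and $D_j$ for $u$ and taking expectations, we get
$$\left|\int_{x_1}^{x_2}e^{sx}(T_{j-1}-T_j)H(x)\,dx-b_j(s)\int_{x_1}^{x_2}f\right|\leqslant\frac2s\big(f(x_1)+f(x_2)\big).$$
By (\ref{BETA}) the first integrand is $(c+o(1))f(x)$. So there are $K$ and $x_0$ such that
\begin{equation}\label{DICH}
\int_{x_1}^{x_2}f\leqslant K\big(f(x_1)+f(x_2)\big),\quad\text{for}\quad x_0\leqslant x_1<x_2.
\end{equation}
Note also that $f(y)\leqslant e^sf(y')$ for $y-1\leqslant y'\leqslant y$. We distinguish two cases.

Suppose that $\int_0^\infty f<\infty$, and put $J(x):=\int_x^\infty f$. Letting $x_2\to\infty$ in (\ref{DICH}) along a sequence on which $f\to0$, we obtain $J\leqslant Kf$ on $[x_0,\infty)$. Since $J'=-f$ a.e., $J$ decays exponentially. Then $\int_0^\infty e^{s'x}H(x)\,dx<\infty$ for some $s'>s$, and $s<\kappa$ by (\ref{ABS}). Moreover, for $x\geqslant x_0$ we have $f(x+u)\leqslant e^sJ(x)\leqslant Ke^sf(x)$ if $u\geqslant1$, and $f(x+u)\leqslant e^sf(x)$ if $0\leqslant u\leqslant 1$.

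Suppose that $\int_0^\infty f=\infty$, and put $J(x):=\int_{x_0}^xf$. By (\ref{DICH}), $J(x)\leqslant 2Kf(x)$ for large $x$. Hence $J$ grows exponentially, and $s>\kappa$ by (\ref{ABS}). Moreover, $f(x)\leqslant e^sJ(x+u)\leqslant2Ke^sf(x+u)$ for large $x$ and all $u\geqslant0$.

In both cases $s\neq\kappa$, so $b_j(\kappa)=c$. The function $b_j$ is analytic and positive on $(0,\infty)$, and $b_j(0+)=0$, so it is not constant. We can therefore choose $s$ with $b_j(s)\neq c$ arbitrarily close to $\kappa$, on either side. For $s<\kappa$ the first case must occur and gives the upper bound in (\ref{POTTER}). For $s>\kappa$ the second case gives the lower bound.

\medskip
\emph{Step 3: limit functions.} Given $L>0$, let $\mathcal{K}$ be the set of functions $h:\Gamma\to[0,\infty)$ such that
\begin{equation}\label{CONE}
\max\left\{e^{-Lu},C_\varepsilon^{-1}e^{-(\kappa+\varepsilon)u}\right\}h(y)\leqslant h(y+u)\leqslant\min\left\{1,C_\varepsilon e^{-(\kappa-\varepsilon)u}\right\}h(y)
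\end{equation}
for all $\varepsilon>0$ and $y,u\in\Gamma$ with $u\geqslant0$. Let $\mathcal{C}$ consist of those $h\in\mathcal{K}$ for which
\begin{equation}\label{EQ}
T_{j-1}h-T_jh=b_j(\kappa)h,\quad\text{for all}\quad j\in I.
\end{equation}
Both sets are convex cones, and their nonzero elements are everywhere positive. They are closed under translations, under pointwise limits of sequences, and under the maps $h\mapsto\int h(\cdot+u)\,\nu(du)$, where $\nu$ is a finite measure on $\Gamma\cap[0,\infty)$.

We claim that (\ref{REG}) follows from the statement
\begin{equation}\label{RAY}
\text{for every }L>0,\text{ each element of }\mathcal{C}\text{ is a multiple of }e^{-\kappa y}.
\end{equation}
Indeed, let $x_n\to\infty$. By (\ref{HARNACK}) and Helly's theorem, along a subsequence $H(x_n+y)/H(x_n)\to h^*(y)$ for every $y\in\Gamma$. The function $h^*$ is positive and nonincreasing, $h^*(0)=1$, and $h^*$ inherits the bounds (\ref{HARNACK}) and (\ref{POTTER}) on the whole of $\Gamma$. By (\ref{BETA}) and bounded convergence it satisfies (\ref{EQ}). If $\Gamma=d\mathbb{Z}$, then $h^*\in\mathcal{C}$ for large $L$, so $h^*(y)=e^{-\kappa y}$. If $\Gamma=\mathbb{R}$, put $h_\eta(y):=\eta^{-1}\int_0^\eta h^*(y+u)\,du$. Then a.e.
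$$0\leqslant-h_\eta'(y)\leqslant\eta^{-1}h^*(y)\leqslant\eta^{-1}p_0^{-1-\eta/a}h_\eta(y),$$
so $h_\eta\in\mathcal{C}$ for some $L$ depending on $\eta$, and $h_\eta$ is a multiple of $e^{-\kappa y}$. Letting $\eta\to0$ and using monotonicity, we again get $h^*(y)=e^{-\kappa y}$. The claim follows.

\medskip
\emph{Step 4: a ratio limit theorem.} The function $\varphi$ is continuous and strictly convex on $[0,\kappa]$ and exceeds $1$ on $(\kappa,\infty)$. So it attains its minimum $\rho\in(0,1)$ over $[0,\infty)$ at some $\lambda\in(0,\kappa]$. We prove that for aperiodic $F$
\begin{equation}\label{RATIO}
\frac{T_{n+1}h(y)}{T_nh(y)}\to\rho,\quad\text{as}\quad n\to\infty,\quad\text{for all}\quad h\in\mathcal{K}\setminus\{0\},\; y\in\Gamma.
\end{equation}
First we show that
\begin{equation}\label{RATIO0}
\frac{\E h(W_{n+1}^-)}{\E h(W_n^-)}\to\rho,\quad\text{uniformly in}\quad h\in\mathcal{K}\setminus\{0\}.
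\end{equation}
We may assume $h(0)=1$. All estimates and limits in the proof of (\ref{RATIO0}) are uniform in such $h$. Let $\tilde\E$ refer to steps with the law $\tilde F(dz):=\rho^{-1}e^{\lambda z}F(dz)$, and put
$$g(y):=e^{-\lambda y}h(y^-),\qquad g_n(y):=\tilde\E g(y+W_n),\qquad y\in\Gamma.$$
Then $\E h(W_n^-)=\rho^ng_n(0)$, and $\log g$ and $\log g_n$ are Lipschitz with constant $L+\lambda$. Cram\'er's theorem \cite[Corollary 2.2.19]{DZ} gives $\P(W_n\geqslant0)^{1/n}\to\rho$, whence
$$g_n(0)\geqslant\rho^{-n}\P(W_n\geqslant0)=e^{-o(n)}.$$
Since $\lambda\leqslant\kappa$, (\ref{CONE}) yields $g(y)\leqslant C_\varepsilon\max\{1,e^{-\varepsilon y}\}$. Thus, for $0<\varepsilon<\lambda/2$,
$$\tilde\E g(W_n)^2\leqslant C_\varepsilon^2\big(1+(\varphi(\lambda-2\varepsilon)/\rho)^n\big).$$
As $\varepsilon$ is arbitrary, $\tilde\E g(W_n)^2\leqslant e^{o(n)}$.

For a Borel set $B$, let $\nu_n(B)$ be the fraction of the steps $Z_1,\ldots,Z_n$ lying in $B$. By Hoeffding's inequality, the event $|\nu_n(B)-\tilde F(B)|>\delta$ has tilted probability at most $2e^{-2n\delta^2}$. By the Cauchy--Schwarz inequality and the two bounds above, its contribution to $g_n(y)$ is $o(g_n(y))$, for every $\delta>0$ and $y\in\Gamma$. Since the steps are exchangeable, it follows that
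$$\int_Bg_{n-1}(y+z)\,\tilde F(dz)=\tilde\E\big(g(y+W_n)\nu_n(B)\big)=\big(\tilde F(B)+o(1)\big)g_n(y).$$
Taking for $B$ small neighbourhoods of a point and using the Lipschitz bound, we obtain
$$\frac{g_{n-1}(y+z)}{g_n(y)}\to1,\quad\text{for all}\quad y\in\Gamma,\; z\in\supp F.$$
Consider the set of $u\in\Gamma$ such that $g_n(y+u)/g_n(y)\to1$ for every $y\in\Gamma$. It is a group, it is closed by the Lipschitz bound, and by the last display it contains the differences of points of $\supp F$. By aperiodicity it equals $\Gamma$. Hence $g_{n-1}(0)\sim g_{n-1}(z)\sim g_n(0)$ for any $z\in\supp F$, and (\ref{RATIO0}) is proved.

Now we use Spitzer's identity \cite{SP}:
\begin{equation}\label{SPITZER}
\sum_{n=0}^\infty t^n\E e^{-sD_n}=\exp\left(\sum_{n=1}^\infty\frac{t^n}{n}\E e^{-sW_n^-}\right),\quad\text{for}\quad|t|<1,\;s\geqslant0.
\end{equation}
Differentiation in $t$ gives $n\E e^{-sD_n}=\sum_{k=1}^n\E e^{-sW_k^-}\E e^{-sD_{n-k}}$. By the uniqueness of Laplace transforms,
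$$nT_nh(0)=\sum_{k=1}^nt_{n,k},\quad\text{where}\quad t_{n,k}:=\E\big(T_{n-k}h(W_k^-)\big).$$
Let $\delta>0$. Since $T_{n-k}h\in\mathcal{K}\setminus\{0\}$, by (\ref{RATIO0}) there is $k_0$ such that $|t_{n+1,k+1}/t_{n,k}-\rho|\leqslant\delta$ for all $n\geqslant k\geqslant k_0$. If the last $k$ steps are positive, then $D_n=D_{n-k}$, so $t_{n,k}\leqslant T_{n-k}h(0)\leqslant p_0^{-k}T_nh(0)$. Therefore
$$\sum_{k=k_0}^nt_{n,k}=(n+O(1))T_nh(0),\qquad\sum_{k=k_0}^nt_{n+1,k+1}=(n+O(1))T_{n+1}h(0).$$
The quotient of the second sum and the first is within $\delta$ of $\rho$. This proves (\ref{RATIO}) for $y=0$, and the general case follows by translation.

\medskip
\emph{Step 5: extreme points.} We prove (\ref{RAY}) under each of a), b) and c). By the Arzel\`a--Ascoli theorem, the convex set $\{h\in\mathcal{C}:h(0)=1\}$ is compact for locally uniform convergence. By the Krein--Milman theorem it suffices to show that any of its extreme points $h$ equals $e^{-\kappa y}$. The set
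$$\Gamma_h:=\{u\in\Gamma:h(y+u)=h(y)h(u)\text{ for all }y\in\Gamma\}$$
is a closed group. If $\Gamma_h=\Gamma$, then $h$ is an exponential function, and its exponent is $-\kappa$ by (\ref{CONE}). So it is enough to show that $\Gamma_h=\Gamma$.

Call a sequence $z_1,\ldots,z_m\in\supp F$ \emph{descending} if $z_1+\ldots+z_m<z_1+\ldots+z_k$ for $0\leqslant k<m$. Given such a sequence, let $A$ be the event that $|Z_k-z_k|<\delta$ for all $k\leqslant m$, where $\delta>0$ is so small that $D_m=-W_m$ on $A$. Define
$$Qg(y):=\E\big(g(y+D_m);A\big),\qquad R_ng(y):=\E\big(g(y+D_n);A^c\big).$$
These operators map $\mathcal{C}$ into itself, and the Markov property at time $m$ gives
\begin{equation}\label{SPLIT}
T_n=T_{n-m}Q+R_n,\quad\text{for}\quad n\geqslant m.
\end{equation}
Call $m$ \emph{good} if, for every descending sequence of length $m$ and every such $\delta$, we have $h-cQh\in\mathcal{C}$ for some $c>0$. Then $Qh$ is a multiple of $h$, because $h$ is extreme. As $\delta\to0$, $Qh(y)/\P(A)\to h(y-z_1-\ldots-z_m)$. So for good $m$ the sum of every descending sequence of length $m$ belongs to $\Gamma_h$.

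Under c), equation (\ref{EQ}) with $j=1$ reads $T_1h=(\E e^{-\kappa D_1})h$. By (\ref{SPLIT}) with $n=m=1$, the number $1$ is good. Thus $\Gamma_h$ contains $\supp F\cap(-\infty,0)$, and $\Gamma_h=\Gamma$.

Under b), for large $m$ we may sum (\ref{EQ}) over all $j>m$. Since $D_n\to\infty$ a.s. and $h(y)\to0$ as $y\to\infty$, we get $T_mh=(\E e^{-\kappa D_m})h$. By (\ref{SPLIT}) with $n=m$, every large $m$ is good.

Under a), fix $m$ and let $j\to\infty$ in $I$. For every $g\in\mathcal{C}\setminus\{0\}$, (\ref{EQ}) and (\ref{RATIO}) give
$$b_j(\kappa)g(y)\sim(1-\rho)T_{j-1}g(y)\sim(1-\rho)\rho^mT_{j-1-m}g(y).$$
We apply this to $g=h$ and $g=Qh$. By (\ref{SPLIT}),
$$\frac{1-\rho}{b_j(\kappa)}R_{j-1}h\to h-\rho^{-m}Qh$$
pointwise. The limit belongs to $\mathcal{C}$, so every $m$ is good.

Finally, take $z,z'\in\supp F$ with $z'<0$. For large $m$ the sequence $z,z',\ldots,z'$ of length $m$ is descending. Under a) or b) we conclude that $z+(m-1)z'\in\Gamma_h$ for all large $m$. Hence $z'\in\Gamma_h$ and $z\in\Gamma_h$, and $\Gamma_h=\Gamma$.
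\end{proof}

\begin{cor}\label{CLASS}
The sets which occur as $I$ are exactly:
\begin{enumerate}
\item[a)] $\mathbb{N}_+$ and its finite subsets, as $F$ ranges over the aperiodic distributions;
\item[b)] $\mathbb{N}_+$ and the finite subsets of $\{2,3,\ldots\}$, as $F$ ranges over the continuous distributions;
\item[c)] $\mathbb{N}_+$ and $\emptyset$, as $F$ ranges over the heavy-tailed distributions.
\end{enumerate}
\end{cor}

\begin{proof}
For continuous $F$ the set $\supp F\cap(-\infty,0)$ is uncountable, so the closed group it generates is $\mathbb{R}$. Thus Theorem \ref{MAIN} excludes all other sets. The listed ones are realized in Section \ref{THIRD}.
\end{proof}

\begin{cor}
Let $F$ be continuous and suppose that, for some constant $\beta$,
$$\sup_{x\geqslant0}\left|\P\left(M_n^{(2)}\leqslant x\right)-G(x)^n\big(1-\beta\log G(x)^n\big)\right|\to0,\quad\text{as}\quad n\to\infty.$$
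Then $\beta=1-\E e^{-\kappa Z_1^-}$, and (\ref{ORD}) holds for every $q$ with each $\beta_i(x)$ replaced by $b_i(\kappa)$.
\end{cor}

\begin{proof}
For $n(x):=\lfloor-1/\log G(x)\rfloor$ we have $n(x)\to\infty$ and $G(x)^{n(x)}\to e^{-1}$, as $x\to\infty$. Comparing the assumption with Theorem \ref{TH_SK} for $q=2$ and $n=n(x)$, we get $\beta_1(x)\to\beta$. Now apply Theorem \ref{MAIN} c) and \cite[Corollary 3]{SK}.
\end{proof}

\begin{rmk}
By (\ref{SPITZER}), the only possible limits have the generating function
\begin{equation}\label{GF}
\sum_{i=1}^\infty b_i(\kappa)t^i=1-\exp\left(-\sum_{n=1}^\infty\frac{t^n}{n}\E\left(1-e^{-\kappa W_n^-}\right)\right),\quad\text{for}\quad|t|<1.
\end{equation}
They sum to $1$ if $\kappa>0$ and all vanish if $\kappa=0$.
\end{rmk}

\begin{rmk}
Aperiodicity is used only in Step 4. We do not know whether a periodic $F$ with $\kappa>0$ can have both $I$ and $\mathbb{N}_+\setminus I$ infinite.
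\end{rmk}

\section{Examples}\label{THIRD}

The first two examples have $I=\mathbb{N}_+$, the third has $I=\emptyset$, and in the last one $I$ is an arbitrary finite set. Together they complete the proof of Corollary \ref{CLASS}.

\subsection{Steps satisfying Cram\'er's condition}

Let $\kappa>0$, $\varphi(\kappa)=1$ and $\E Z_1e^{\kappa Z_1}<\infty$. By the Cram\'er--Lundberg estimate \cite[Chapter XII]{FE}, $e^{\kappa x}\Psi(x)$ has a positive limit as $x\to\infty$ in $\Gamma$. By (\ref{H0}) so does $e^{\kappa x}H(x)$, as in \cite{IG}. Thus (\ref{REG}) holds, and we recover the known convergence of all $\beta_i(x)$, with the limits in the form (\ref{GF}).

For normal steps with mean $-m$ and variance $1$, we have $\kappa=2m$ and $\E e^{-\kappa W_n^-}=2\Phi(-m\sqrt n)$, where $\Phi$ is the standard normal distribution function.

For the simple random walk with $\P(Z_1=1)=p<1/2$, we have $e^\kappa=(1-p)/p$. By the hitting time theorem, the walk first visits $-y$ at time $i$ with probability $(y/i)\P(W_i=-y)$. Since $e^{-\kappa y}\P(W_i=-y)=\P(W_i=y)$,
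$$b_i(\kappa)=(e^\kappa-1)\sum_{y\geqslant1}e^{-\kappa y}\,\frac yi\P(W_i=-y)=\frac{1-2p}{p}\cdot\frac{\E\max\{W_i,0\}}{i}.$$
For $i=1$ this is the value $1-2p$ found in \cite[Section 3.2]{SK}.

\subsection{Long-tailed steps}\label{EX_LONG}

Let $F$ be long-tailed, that is, $1-F(x+y)\sim1-F(x)$ for every $y>0$. Then $e^{sx}(1-F(x))\to\infty$ for all $s>0$, and $\kappa=0$. In \cite[Section 3.3]{SK} the convergence $\beta_i(x)\to0$ is derived from $H(x)\sim\mu(1-F(x))$. For long-tailed $F$ with finite mean, that relation holds only in the smaller class $\mathcal{S}^*$; see \cite{FZ}. We verify (\ref{REG}) directly, which gives the conclusion for all long-tailed $F$.

Fix $y>0$ and $\varepsilon\in(0,1)$. Choose $v>0$ with $1-F(t+y)\geqslant(1-\varepsilon)(1-F(t))$ for $t\geqslant v$, and $s>0$ with $\E(e^{sZ_1};Z_1\leqslant v)\leqslant1$. Let $\nu:=\min\{n:Z_n>v\}$. Since $e^{sW_n}\mathbf{1}_{\{\nu>n\}}$ is a supermartingale,
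\begin{equation}\label{TRUNC}
\P\left(\max_{n<\nu}W_n\geqslant x\right)\leqslant e^{-sx}.
\end{equation}
Let $x\geqslant0$, and condition on $\nu$ and on all steps except $Z_\nu$. Then $Z_\nu$ has the law $F$ conditioned on $(v,\infty)$, and the event $B:=\{\nu\leqslant\tau,\,\max_{n<\nu}W_n\leqslant x\}$ is determined. Increasing $Z_\nu$ raises all $W_n$ with $n\geqslant\nu$ by the same amount. So on $B$ there is $t\geqslant v$, depending on the conditioning, such that $\zeta>x$ if and only if $Z_\nu>t$, while $Z_\nu>t+y$ implies $\zeta>x+y$. Therefore
$$H(x+y)\geqslant(1-\varepsilon)\P(\zeta>x,B)\geqslant(1-\varepsilon)\left(H(x)-e^{-sx}\right).$$
Since $H(x)\geqslant1-F(x)$, we have $e^{-sx}=o(H(x))$, and (\ref{REG}) follows.

\subsection{Heavy-tailed steps with large gaps}

Let $x_1:=4$ and let $x_k\geqslant4x_{k-1}$ be integers chosen below. Put $\P(Z_1=x_k):=x_k^{-2}$ and place the remaining mass at $-1$. Then $\E Z_1<0$ and $\kappa=0$. Replacing the values $x_k,x_{k+1},\ldots$ of $Z_1$ by $-1$ gives a bounded variable with negative mean, whose law depends only on $x_1,\ldots,x_{k-1}$. Hence there is $s_k>0$, depending only on these numbers, with $\E(e^{s_kZ_1};Z_1<x_k)\leqslant1$. For $k\geqslant2$ we choose $x_k$ so large that $e^{-s_kx_k}\leqslant x_k^{-2}$. As in (\ref{TRUNC}),
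$$H(x_k-1)\leqslant\mu\P(Z_1\geqslant x_k)+e^{-s_kx_k}\leqslant(2\mu+1)x_k^{-2}.$$
On the other hand, the walk may jump to $x_k$ at once and never go higher, so
$$H(x_k-1)-H(x_k)=\P(\zeta=x_k)\geqslant(1-\Psi(0))x_k^{-2}.$$
Since $\Psi(0)<1$, condition (\ref{REG}) fails. By Theorem \ref{MAIN} d), $I=\emptyset$.

\subsection{Lindley process with a prescribed finite set $I$}

Let $I_0\subset\mathbb{N}_+$ be finite. We construct an aperiodic $F$ with $I=I_0$, which has a density if $1\notin I_0$. The tail of $F$ will make $e^{\kappa x}H(x)$ oscillate, and the rest of $F$ will be adjusted so that the oscillation cancels in (\ref{BETA}) exactly for $i\in I_0$.

\medskip
\emph{An oscillating tail.} Let $\kappa>0$ and $\omega:=\kappa+2\pi\ii$. We say that a function $g$ has \emph{type} $(c_0,c_1)\in\mathbb{R}\times\mathbb{C}$ if
$$x^2e^{\kappa x}g(x)=c_0+\Re\left(c_1e^{-2\pi\ii x}\right)+o(1),\quad\text{as}\quad x\to\infty.$$
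In this case, for a measure $\nu$ on $[0,\infty)$ with $\int e^{-\kappa u}\,\nu(du)<\infty$, dominated convergence shows that
\begin{equation}\label{TYPE}
\int g(\cdot+u)\,\nu(du)\quad\text{has type}\quad\left(c_0\int e^{-\kappa u}\,\nu(du),\;c_1\int e^{-\omega u}\,\nu(du)\right).
\end{equation}
We claim that if $\varphi(\kappa)<1$ and $1-F$ has a type with nonzero second coordinate, then
\begin{equation}\label{CRIT}
I=\{j\in\mathbb{N}_+:b_j(\omega)=b_j(\kappa)\}.
\end{equation}

Let $\Lambda$ be the defective law of the first strict ascending ladder height. Put $\bar\Lambda_n(x):=\Lambda^{*n}((x,\infty))$ and $\psi(s):=\int e^{su}\,\Lambda(du)$. Optional stopping of the martingale $e^{\kappa W_n}\varphi(\kappa)^{-n}$ gives $\psi(\kappa)\leqslant\varphi(\kappa)<1$. With $U$ the renewal measure of $\chi$, we have \cite[Chapter XII]{FE}
$$\bar\Lambda_1(x)=\int(1-F(x+u))\,U(du),\qquad\Psi(x)=(1-\psi(0))\sum_{n=1}^\infty\bar\Lambda_n(x),\qquad x\geqslant0.$$
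Since $\int e^{-\omega u}\,U(du)=(1-\E e^{-\omega\chi})^{-1}\neq0$, the function $\bar\Lambda_1$ has a type $(a_0,a_1)$ with $a_1\neq0$. From
$$\bar\Lambda_{n+1}(x)=\int_{[0,x/2]}\bar\Lambda_n(x-u)\,\Lambda(du)+\int_{[0,x/2]}\bar\Lambda_1(x-u)\,\Lambda^{*n}(du)+\bar\Lambda_n(x/2)\bar\Lambda_1(x/2)$$
we find, by induction and dominated convergence, that $\bar\Lambda_n$ has type $(na_0\psi(\kappa)^{n-1},na_1\psi(\omega)^{n-1})$. Moreover, $\bar\Lambda_1(x)\leqslant Cx^{-2}e^{-\kappa x}$ for all $x>0$. Singling out the largest of $n$ summands, we get
$$\bar\Lambda_n(x)\leqslant n\int\bar\Lambda_1\big(\max\{x/n,x-u\}\big)\,\Lambda^{*(n-1)}(du)\leqslant Cn^3\psi(\kappa)^{n-1}x^{-2}e^{-\kappa x}.$$
So the types may be summed over $n$. Using (\ref{H0}) and (\ref{TYPE}), we conclude that $H$ has a type $(c_0,c_1)$ with
$$c_1=a_1\frac{(1-\psi(0))(1-\E e^{-\omega\chi})}{(1-\psi(\omega))^2}\neq0.$$
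The function $e^{-\kappa x}(c_0+\Re(c_1e^{-2\pi\ii x}))$ is the limit of $n^2e^{\kappa n}H(n+x)$, so it is nonnegative and nonincreasing. It does not vanish on a half-line, hence it is everywhere positive. Now (\ref{BETA}) and (\ref{TYPE}) yield
$$\beta_j(x)=b_j(\kappa)+\frac{\Re\big(c_1(b_j(\omega)-b_j(\kappa))e^{-2\pi\ii x}\big)}{c_0+\Re\left(c_1e^{-2\pi\ii x}\right)}+o(1).$$
The fraction is periodic, and it takes both signs unless $b_j(\omega)=b_j(\kappa)$. This proves (\ref{CRIT}). Equivalently, $j\in I$ if and only if $\Delta_j=\Delta_{j-1}$, where
$$\Delta_n:=\E\left(e^{-\kappa D_n}\left(1-e^{-2\pi\ii D_n}\right)\right).$$

\medskip
\emph{A family of step distributions.} Let $\kappa:=\log4$ and $w:=e^{-\kappa}=1/4$. Let $m\geqslant0$ be the largest integer with $\{1,\ldots,m\}\subset I_0$, and fix an integer $\ell>m$ with $I_0\subset\{1,\ldots,\ell\}$. Denote by $F_*$ the law on $[\ell,\infty)$ with density proportional to $x^{-2}e^{-\kappa x}(1+\cos2\pi x)$. For a constant $\alpha>0$ chosen below and small parameters $\varepsilon\geqslant0$ and $\theta=(\theta_{k,t})$, put
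$$F:=\Big(1-\alpha\varepsilon-\sum_{k,t}\theta_{k,t}\Big)\delta_{-1}+\sum_{k=m+1}^{\ell}\;\sum_{t\in\{1/3,\,2/3\}}\theta_{k,t}\,\delta_{k-1-t}+\alpha\varepsilon F_*.$$
If $m=0$, we replace each point mass $\delta_z$ by the normal law with mean $z$ and standard deviation $\varepsilon^2$.

The number $\Delta_n$ is the integral of a bounded Lipschitz function with respect to $F^{\otimes n}$. It is thus a polynomial in $\theta$, defined for all real $\theta$, whose coefficients are continuous in $\varepsilon\geqslant0$ and real analytic in $\varepsilon>0$. The normal smoothing changes them by $O(\varepsilon^2)$.

Paths with integer $D_n$ do not contribute to $\Delta_n$. Suppose that the $r$-th step equals $k-1-t$ and all other steps equal $-1$. Then $D_n=\max\{r-1,n-k+t\}$, which is not an integer exactly when $r\leqslant n-k+1$. Hence, for every $n$,
\begin{equation}\label{LIN}
\Delta_n=\sum_{k=m+1}^{\min\{n,\ell\}}(n-k+1)w^{n-k}\xi_k+\alpha\varepsilon e_n+O\left(|\theta|^2+\varepsilon^2\right),
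\end{equation}
where
$$\xi_k:=\sum_{t\in\{1/3,\,2/3\}}\theta_{k,t}\,w^t\left(1-e^{-2\pi\ii t}\right).$$
The constant $e_n\in\mathbb{C}$ comes from paths with one step drawn from $F_*$. It does not depend on $\alpha$, and $e_n=0$ for $n\leqslant\ell$. For $n\leqslant m$ we have $\Delta_n=0$ exactly. Indeed, $\Delta_0=0$, and if $m\geqslant1$, then every step other than $-1$ exceeds $m-1$, so $D_1,\ldots,D_m$ are integers.

\medskip
\emph{The choice of parameters.} Put $d_{-1}:=0$ and $d_n:=\#(\{1,\ldots,n\}\setminus I_0)$ for $0\leqslant n\leqslant\ell$. These numbers are nondecreasing, and they vanish exactly for $n\leqslant m$. For $m<k\leqslant\ell$ define
$$\xi_k^0:=d_k-2wd_{k-1}+w^2d_{k-2}\geqslant d_k/2>0,\qquad\theta^0_{k,t}:=w^{-t}\xi_k^0/3>0.$$
Then $\theta=\theta^0$ gives $\xi_k=\xi_k^0$, and
$$d_n=\sum_{k=m+1}^{\min\{n,\ell\}}(n-k+1)w^{n-k}\xi_k^0$$
for $n\leqslant\ell$. We take this formula as the definition of $d_n$ for $n>\ell$. For such $n$,
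$$0<d_n=2wd_{n-1}-w^2d_{n-2}\leqslant d_{n-1}/2.$$
Avoiding countably many values, we can therefore fix $\alpha>0$ so that
\begin{equation}\label{GENERIC}
d_n+\alpha e_n\neq d_{n-1}+\alpha e_{n-1},\quad\text{for all}\quad n>\ell.
\end{equation}

Consider the system
$$\Delta_n=\varepsilon d_n,\qquad m<n\leqslant\ell,$$
of $2(\ell-m)$ real equations for the $2(\ell-m)$ unknowns $\theta_{k,t}$. The numbers $1-e^{-2\pi\ii/3}$ and $1-e^{-4\pi\ii/3}$ are linearly independent over $\mathbb{R}$. So, by (\ref{LIN}), the Jacobian matrix with respect to $\theta$ at $\theta=0$, $\varepsilon=0$ is block triangular and invertible. The implicit function theorem gives a solution $\theta(\varepsilon)$, continuous on some interval $[0,\varepsilon_0)$ and real analytic on $(0,\varepsilon_0)$, with $\theta(0)=0$. By (\ref{LIN}), $\theta(\varepsilon)=\varepsilon\theta^0+O(\varepsilon^2)$.

After decreasing $\varepsilon_0$, for $0<\varepsilon<\varepsilon_0$ all weights in $F$ are positive and $\varphi(\log4)<1$, since $\varphi(\log 4)\to w$ as $\varepsilon\to0$. In particular, $\E Z_1<0$. As $\varphi(s)=\infty$ for $s>\log4$, the exponent $\kappa$ of $F$ is indeed $\log4$. By (\ref{TYPE}) with Lebesgue measure, $1-F$ has type $(c/\kappa,c/\omega)$ for some $c>0$. Thus (\ref{CRIT}) applies.

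For $j\leqslant\ell$ we have $\Delta_j-\Delta_{j-1}=\varepsilon(d_j-d_{j-1})$, which vanishes exactly when $j\in I_0$. For each $j>\ell$, the difference $\Delta_j-\Delta_{j-1}$ is analytic in $\varepsilon\in(0,\varepsilon_0)$. By (\ref{LIN}) and (\ref{GENERIC}) it is not identically zero, so it has at most countably many zeros. Hence $I=I_0$ for all but countably many $\varepsilon\in(0,\varepsilon_0)$. The distribution $F$ is aperiodic, because its support contains $[\ell,\infty)$, and it has a density when $m=0$, that is, when $1\notin I_0$.

\begin{thebibliography}{99}

\bibitem{ASS} \textsc{Asmussen, S.}, Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities, \textit{Ann. Appl. Probab. 8} (1998), 354--374.

\bibitem{BB} \textsc{Bell, J.P., Burris, S.N.}, Asymptotics for logical limit laws: when the growth of the components is in an RT class, \textit{Trans. Amer. Math. Soc. 355} (2003), 3777--3794.

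\bibitem{BGT} \textsc{Bingham, N.H., Goldie, C.M., Teugels, J.L.}, \textit{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BI} \textsc{Bingham, N.H., Inoue, A.}, Tauberian and Mercerian theorems for systems of kernels, \textit{J. Math. Anal. Appl. 252} (2000), 177--197.

\bibitem{BN} \textsc{Borovkov, K., Novak, S.}, On limiting cluster size distributions for processes of exceedances for stationary sequences, arXiv:1004.4955 (2010).

\bibitem{CD} \textsc{Choquet, G., Deny, J.}, Sur l'\'equation de convolution $\mu=\mu*\sigma$, \textit{C. R. Acad. Sci. Paris 250} (1960), 799--801.

\bibitem{DZ} \textsc{Dembo, A., Zeitouni, O.}, \textit{Large Deviations Techniques and Applications}, 2nd ed., Springer New York, 1998.

\bibitem{FE} \textsc{Feller, W.}, \textit{An Introduction to Probability Theory and Its Applications, Vol. II}, 2nd ed., Wiley New York, 1971.

\bibitem{FZ} \textsc{Foss, S., Zachary, S.}, The maximum on a random time interval of a random walk with long-tailed increments and negative drift, \textit{Ann. Appl. Probab. 13} (2003), 37--53.

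\bibitem{HRRV} \textsc{de Haan, L., Resnick, S.I., Rootz\'en, H., de Vries, C.G.}, Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes, \textit{Stochastic Process. Appl. 32} (1989), 213--224.

\bibitem{IG} \textsc{Iglehart, D.L.}, Extreme values in the GI/G/1 queue, \textit{Ann. Math. Statist. 43} (1972), 627--635.

\bibitem{NE} \textsc{Neveu, J.}, Sur le th\'eor\`eme ergodique de Chung--Erd\H{o}s, \textit{C. R. Acad. Sci. Paris 257} (1963), 2953--2955.

\bibitem{PT} \textsc{Pitman, J., Tang, W.}, Extreme order statistics of random walks, arXiv:2007.13991 (2020).

\bibitem{RO} \textsc{Rootz\'en, H.}, Maxima and exceedances of stationary Markov chains, \textit{Adv. in Appl. Probab. 20} (1988), 371--390.

\bibitem{SK} \textsc{Soja-Kukie\l a, N.}, Asymptotics of the order statistics for a process with a regenerative structure, arXiv:1707.01331 (2017).

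\bibitem{SP} \textsc{Spitzer, F.}, A combinatorial lemma and its application to probability theory, \textit{Trans. Amer. Math. Soc. 82} (1956), 323--339.

\bibitem{ST} \textsc{Stone, C.}, Ratio limit theorems for random walks on groups, \textit{Trans. Amer. Math. Soc. 125} (1966), 86--100.

\bibitem{WE} \textsc{Wendel, J.G.}, Order statistics of partial sums, \textit{Ann. Math. Statist. 31} (1960), 1034--1044.

\end{thebibliography}
\end{document}
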